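# How Close to Parametric? Exact Minimax Risks for Bounded Power-Sum Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Willett and Nowak showed that free-degree piecewise polynomials estimate a density $c_0+c_1t^\beta$ on $[0,1]$, bounded away from zero and infinity, with squared Hellinger risk $O(\log^4n/n)$. This paper shows that no estimator attains the parametric rate uniformly over that family: its minimax risk is asymptotic to $(\log\log n)/(2n)$.

More generally, consider densities with the same bounds that are a constant plus $k$ powers with unknown real coefficients and exponents. Their minimax risk has order $(k/n)\log(e+\log n/k)$ for all $k\le n$, with no separation of the exponents. For $k=o(\log n)$ it is asymptotic to $k\log(\log n/k)/(2n)$. For $k\gg\log n$ there is a sharp transition governed by an explicit number $k^*$ of order $\log^2n$. With nonnegative coefficients the risk is asymptotic to $\min\{2k,k^*\}/(4n)$. With signed coefficients it is asymptotic to $(k+\min\{k,k^*\})/(4n)$, provided $k=o(n^{1/3})$ and the bound $B$ on the exponents satisfies $n^{1/3}\le B=o(n/k)$.

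**Keywords:** nonparametric estimation, minimax lower bounds, exponential sums

## I. DENSITY ESTIMATION WITH UNKNOWN EXPONENTS

Power laws are the simplest singular densities, and they are the standard test case for variable-degree approximation [2]. Willett and Nowak [1, Corollary 2] use them to show that penalized likelihood estimation on dyadic partitions can come within a factor $\log^4 n$ of the parametric rate $1/n$. The family has finitely many parameters, so one might expect that a better estimator would remove this factor entirely.

This paper determines exactly how much of the factor is unavoidable, first for one power and then for sums of many powers. Under the substitution $t=e^{-x}$ these sums become sums of decaying exponentials. When the coefficients are nonnegative they become mixtures of exponential distributions.

### A. Relation to Earlier Bounds

Two sums of $k$ powers cross $O(k)$ times. General results for VC classes [3] therefore give the upper bound $O(k\log(en/k)/n)$, which is the best bound valid for all $k$ that I know of. For sums of $k$ complex exponentials in Gaussian noise, Ostrovskii [4] matches the lower bound $k\log(en/k)/n$ up to logarithmic factors. Local entropy removes logarithmic factors for Gaussian mixtures with bounded means and a fixed number of components [5]. In the present problem the number of terms may grow, exponents may coalesce, and arbitrarily large coefficients may cancel.

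Iterated logarithms are familiar from likelihood ratio tests for mixtures [6], including gamma mixtures [7], and from isotonic estimation [8]. The mechanism behind the lower bound for small $k$ is the same, and its constant is the one from sparse estimation [9]. For infinitely many nonnegative terms, the metric entropy is studied in [10]. The factor $\pi^2$ in $k^*$ reflects the resolution limit of Laplace inversion described in [11].

### B. Sharp Limits for Near-Parametric Estimation

A regular model with $D$ parameters has Hellinger risk about $D/(4n)$, so $4n$ times the minimax risk can be read as an effective number of parameters. Under the conditions of Theorem 2, the cost of a signed power term passes through three phases.

- When $k\ll\log n$, each term costs $2\log(\log n/k)$ parameters, because the order of magnitude of its exponent must be found.
- When $\log n\ll k\le k^*$, each term costs two parameters, its coefficient and its exponent.
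- Beyond $k^*$, each further term costs one parameter. Its exponent is free to first order.

Section II formulates the problem. Section III describes the estimators, and Section IV states the risk bounds. Section V lists what remains open. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

Fix $0<a<1<b$. Let $\mathcal D$ be the set of densities $f$ on $[0,1]$ with $a\le f\le b$. For $k\geq 1$ and $B\le\infty$, let $\mathcal F(k,B)$ consist of the $f\in\mathcal D$ of the form
$$f(t)=c_0+\sum_{i=1}^kc_it^{\beta_i},\qquad c_i,\beta_i\in\mathbb R,\quad 0<\beta_i\le B .$$
Let $\mathcal F^+(k,B)$ be the subclass with all $c_i\ge0$. In $\mathcal F^+(\infty,B)$ the sum is replaced by an integral against a positive measure.

From $n$ independent observations $Y_1,\dots,Y_n$, the minimax risk is
$$R_n(k,B)=\inf_{\hat f}\sup_{f\in\mathcal F(k,B)}\mathbb E_fH^2(\hat f,f),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
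Define $R_n^+(k,B)$ in the same way. This per-observation loss is the one controlled by the affinity bound in [1]; see the proof of Corollary 1 there.

Write $L=\log n$. For $B\ge n^{1/3}$ set
$$\gamma=\min\Big\{1,\frac{\log B}{L}\Big\},\qquad k^*=\frac{\gamma(2-\gamma)}{2\pi^2}L^2 .\tag{1}$$
Constants $c,C$ depend only on $a,b$, and subscripts indicate further dependence. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to $L_2$. On $\mathcal D$,
$$\|f-g\|^2/(4b)\le H^2(f,g)\le\|f-g\|^2/(4a).$$

The analysis uses the transform
$$\mathcal Mg(s)=\int_0^1g(t)\,t^{s-1/2}\,dt .$$
By the Paley–Wiener theorem it is an isometry from $L_2[0,1]$ onto the Hardy space $\mathcal H$ of the right half-plane, normed by $\|U\|^2=\frac1{2\pi}\int|U(i\omega)|^2d\omega$. It sends $t^\beta$ to $1/(s+\lambda)$, where $\lambda=\beta+1/2$.

A *product* will mean a finite product of factors
$$\Theta_\lambda(s)=\frac{\lambda-s}{\lambda+s},\qquad\lambda>0.$$
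For a product $\Theta$, let $V(\Theta)$ be the real span of the functions $t^{\lambda-1/2}(\log t)^r$, where $\lambda$ is a zero of multiplicity greater than $r$. Its dimension is $\deg\Theta$. Its transform consists of the strictly proper real rational functions with the same denominator as $\Theta$, and these span $\mathcal H\ominus\Theta\mathcal H$.

Two standard consequences are needed. Let $g\in V(\Theta)$ and $U=\mathcal Mg$. First, for any product $A$ and any bounded analytic $\Phi$ on the right half-plane,
$$\operatorname{dist}(g,V(A))\le\|(A-\Phi\Theta)U\| .\tag{2}$$
Indeed, the left side is the norm of the projection of $\bar AU$ onto $\mathcal H$, and $\overline{\Phi\Theta}\,U$ is orthogonal to $\mathcal H$. Second, $U(-z)\Theta(z)$ belongs to $\mathcal H$ and has norm $\|g\|$. Hence
$$|U(-z)|\le\frac{\|g\|}{|\Theta(z)|\sqrt{2\operatorname{Re}z}},\qquad\operatorname{Re}z>0 .\tag{3}$$

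## III. MULTISCALE ESTIMATION IN THE EXPONENT

The estimators replace the nonlinear family by a small collection of linear spaces. These come from a multiscale partition of the range of the exponents.

**Lemma 1** *Fix $\varepsilon,\eta\in(0,1]$. For all large $n$, all $1\le k\le n$ and all $B\ge n^{1/3}$, the following hold.*

*(a) For every $f_0\in\mathcal F(k,\infty)$ there are linear spaces $V_1,\dots,V_M$ that contain $f_0$, have dimension at most $2k+1$, and satisfy*
$$\log M\le k\log(1+L/k)+C_\varepsilon\min\{k,\sqrt{kL}\},$$
$$\min_j\operatorname{dist}(f,V_j)\le\varepsilon\|f-f_0\|+C/n\quad\text{for all }f\in\mathcal F(k,\infty).$$

*(b) If $k\le n^\eta$ and $B\le n$, there are $M\le\exp(C_\eta\sqrt{kL})$ linear spaces of dimension at most $k+k^*+C\eta L^2$ such that every $f\in\mathcal F(k,B)$ is within $n^{-1/2}$ of one of them.*

*(c) One linear space of dimension at most $k^*+C\eta L^2$ is within $bn^{-1/2}$ of every $f\in\mathcal F^+(\infty,B)$.*

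Lemma 1 is proved in Appendix II. The estimator splits the sample into four parts and uses one part for each of the following steps.

1. Choose the spaces from Lemma 1. If part (a) is used, first compute a rate-optimal preliminary estimate $f_0$.
2. Compute a rough local average $g$.
3. Fit each space by projection with weight $1/g$, and project the fit onto the densities in a narrow band around $g$.
4. Average the fits by the progressive mixture rule.

## IV. LOWER AND UPPER BOUNDS ON ESTIMATION ERROR

The first theorem gives the order of the risk with no restriction on the exponents.

**Theorem 1** *For all large $n$ and all $1\le k\le n$, with constants depending only on $a$ and $b$,*
$$R_n(k,\infty)\asymp\frac kn\log\Big(e+\frac{\log n}k\Big),$$
$$R_n^+(k,\infty)\asymp\frac1n\min\Big\{k\log\Big(e+\frac{\log n}k\Big),\ \log^2n\Big\}.$$

The second gives the constants.

**Theorem 2** *Let $k=k_n\ge1$ and $B=B_n\in[n^{1/3},\infty]$, and define $k^*$ by (1).*

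*(i) If $k=o(\log n)$, then*
$$4nR_n(k,B)\sim4nR_n^+(k,B)\sim2k\log\frac{\log n}k .$$

*(ii) If $k/\log n\to\infty$, or $k=\infty$, then*
$$4nR_n^+(k,B)\sim\min\{2k,k^*\}.$$

*(iii) If $k/\log n\to\infty$, $k=o(n^{1/3})$ and $kB=o(n)$, then*
$$4nR_n(k,B)\sim k+\min\{k,k^*\}.$$

The class $\mathcal F(1,\infty)$ is the family in [1, Corollary 2].

**Corollary 1** *Over the densities $c_0+c_1t^\beta$ with values in $[a,b]$, the minimax squared Hellinger risk is*
$$(1+o(1))\,\frac{\log\log n}{2n}.$$
*The lower bound also holds for estimating the probabilities of $N\ge n$ equal bins from their counts, as in [1].*

This is a statement about uniformity in $\beta$. The hard densities converge uniformly to $1$, and their exponents can be taken to be integers. Thus the unknown degree of a single monomial already rules out the parametric rate.

Taking $k=B=\infty$ in part (ii), substituting $t=e^{-x}$, and using Bernstein's representation of completely monotone functions gives the opposite extreme.

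**Corollary 2** *Over the completely monotone densities on $(0,\infty)$ that lie between $ae^{-x}$ and $be^{-x}$, the minimax squared Hellinger risk is*
$$(1+o(1))\,\frac{\log^2n}{8\pi^2n}.$$

## V. CONCLUSIONS AND OPEN QUESTIONS

For the power densities of [1], the factor $\log^4n$ can be replaced by $(\frac12+o(1))\log\log n$, and no uniform bound can be smaller. For longer sums the order of the risk is now known for every $k\le n$.

The constant is not determined here when $k\asymp\log n$, nor for signed sums with $k\gg\log n$ outside the conditions of Theorem 2(iii). The estimators use $k,B,a,b$ and are not claimed to be computationally efficient. In particular, the upper bounds do not concern the pruning algorithm of [1]. It would be useful to attain them at a comparable computational cost.

# APPENDIX

## I. PROOF OF THE UPPER BOUNDS

**Proof of Theorem 1, upper bound for $R_n$** The following form of the Le Cam–Birgé theorem [12, 13] is used. Suppose that for all $r\ge n^{-1/2}$ and $f_0\in\mathcal F$, the set $\{f\in\mathcal F:H(f,f_0)\le r\}$ is covered by $e^d$ Hellinger balls of radius $r/2$ centered in $\mathcal F$. Then some estimator with values in a finite subset of $\mathcal F$ has risk at most $C(d+1)/n$ throughout $\mathcal F$.

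For $\mathcal F=\mathcal F(k,\infty)$, this set lies in the $L_2$ ball of radius $\rho=2\sqrt b\,r$ about $f_0$. Cover the part of that ball in each space of Lemma 1(a) by $(3/\varepsilon)^{2k+1}$ balls of radius $\varepsilon\rho$. Enlarging the radii to $2\varepsilon\rho+C/n$ covers the set. Moving the centers into $\mathcal F$ at most doubles the radii. For a small $\varepsilon$ depending only on $a,b$, the hypothesis holds with $d\le Ck\log(e+L/k)$. ∎

The exact constants require two more lemmas. Fix $0<\delta<1/8$.

**Lemma 2** *Let the class be $\mathcal F(k,B)$ or $\mathcal F^+(\infty,B)$, with $B\geq1$. From $m$ observations one can construct a density $g$ with values in $[a/b,b/a]$ such that, for every $f$ in the class and every $t\in(0,1)$,*
$$\mathbb P_f\big(|f(t)-g(t)|>\delta g(t)\big)\le p(t),$$
*where $p$ does not depend on $f$. For $\mathcal F^+(\infty,B)$ one has $\int p\le C_\delta/m$. For $\mathcal F(k,B)$ one has $\int p\le C_\delta k/m$, and $\int p=o(k/m)$ if $k\to\infty$ and $kB=o(m)$.*

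**Proof of Lemma 2** If $u$ is a constant plus $k$ real exponentials, then $|u'(x)|\le(2k-1)x^{-1}\max_{[0,2x]}|u|$ by Borwein and Erdélyi [14]. Newman's inequality [15] states that $|tf'(t)|\le11(\sum_i\beta_i)\max_{[0,1]}|f|$. Applying the first of these to $u(x)=f(e^{-x})$ and combining the two gives
$$|f'(t)|\le\frac{11bk}{\sigma(t)},\qquad\sigma(t)=t\max\{\log(1/t),1/B\}.$$
On $\mathcal F^+(\infty,B)$ this holds with $k=1$, by differentiating each term, since the coefficients of the powers have total mass $f(1)-f(0)\le b$. Use $k=1$ below for that class.

Let $\delta'$ be a small constant multiple of $\delta$, and put
$$h(t)=\min\Big\{\frac t2,\frac{\delta'\sigma(t)}{44bk}\Big\}.$$
On $[t-h(t),t]$ one has $\sigma\ge\sigma(t)/2$, so $f$ varies there by at most $\delta'/2$. Let $g_0(t)$ be the number of observations in this interval divided by $mh(t)$, clipped to $[a,b]$. Bernstein's inequality gives
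$$\mathbb P(|g_0(t)-f(t)|>\delta')\le p_0(t):=2e^{-c_\delta mh(t)}.$$

By Markov's inequality, with probability at least $1-\int p_0/\delta'$ the set where $|g_0-f|>\delta'$ has measure at most $\delta'$. On this event $|\int g_0-1|\le C\delta'$. Thus $g=g_0/\int g_0$ works, with $p=p_0+\int p_0/\delta'$.

Finally, $\int p_0\le C_\delta/m+2\int e^{-q\sigma}$ with $q=c_\delta m/k$. On $[1/2,1]$ one has $\sigma(t)\ge(1-t+1/B)/4$, so
$$\int_0^1e^{-q\sigma}\le\frac1q\int_0^{q/2}e^{-y\log(q/y)}\,dy+\frac4q\,e^{-q/(4B)} .$$
This is $O(1/q)$. By dominated convergence it is $o(1/q)$ when $q/B\to\infty$. ∎

**Lemma 3** *Let $f,g,p$ be as in Lemma 2, and let $V_1,\dots,V_M$ be fixed subspaces of $L_2$ of dimension at most $D$. With $n_1+n_2$ further observations one can construct $\hat f$ such that*
$$\mathbb EH^2(\hat f,f)\le(1+C\delta)\Big(\frac D{4n_1}+\frac{\log M}{2n_2}\Big)+C\min_j\operatorname{dist}^2(f,V_j)+C_\delta\int p .$$

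**Proof of Lemma 3** Put $S=\{|f-g|>\delta g\}$ and $I=\{p\le\delta\}$. Then $\mathbb E|S|\le\int p$ and $|I^c|\le\int p/\delta$. Let $\|u\|_g^2=\int u^2/g$, and let $\Pi$ be the projection in this norm onto the convex set
$$\mathcal C=\Big\{q:\int q=1,\ |q-g|\le2\delta g\Big\}.$$

*The band.* Let $f_1$ equal $f$ off $S$ and $g$ on $S$, and put $y=\int f_1-1$. Then $|y|\le C|S|$. If $|y|\le\delta$, then $f_1-yg\in\mathcal C$. Otherwise $|S|\ge c\delta$, and one may use $g\in\mathcal C$. In either case
$$\|f-\Pi f\|_g^2\le C_\delta|S|.$$

*The fits.* Take a $\|\cdot\|_g$-orthonormal basis $(e_r)$ of $1_IV_j$ and set
$$\bar f_j=\sum_r\Big(\frac1{n_1}\sum_{i=1}^{n_1}\frac{e_r(Y_i)}{g(Y_i)}\Big)e_r .$$
Given $g$, its mean is the projection of $f$ onto $1_IV_j$. Its squared bias is at most $C\operatorname{dist}^2(f,V_j)+C|I^c|$. Its variance is at most $n_1^{-1}\int\chi_gf/g^2$, where $\chi_g=\sum_r e_r^2$.

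The value $\chi_g(t)$ is the supremum of $u(t)^2$ over the unit ball of $1_IV_j$. So $\chi_g\le C\chi_1$, where $\chi_1$ is the nonrandom unweighted version. Consequently
$$\mathbb E\int\chi_gf/g^2\le(1+\delta)D+C\int_I\chi_1p\le(1+C\delta)D .$$
For $q_j=\Pi\bar f_j$, contractivity of $\Pi$ gives
$$\|q_j-f\|_g^2\le(1+\delta)\|\bar f_j-f\|_g^2+C_\delta|S|.$$

*The average.* Let $K$ denote Kullback–Leibler divergence. Applied to the last $n_2$ observations, the progressive mixture rule [16] returns $\hat f$ in the convex hull of the $q_j$. Conditionally on the earlier data,
$$\mathbb EK(f,\hat f)\le\min_jK(f,q_j)+\frac{\log M}{n_2}.$$
For $q\in\mathcal C$, the nonnegative integrands
$$4(\sqrt f-\sqrt q)^2,\qquad2\big(f\log(f/q)-f+q\big),\qquad(f-q)^2/g$$
agree within factors $1+C\delta$ off $S$, and are bounded by $C$ on $S$. Combining these estimates proves the lemma. ∎

**Proof of Theorem 2, upper bounds** Give $m=\lfloor\delta n\rfloor$ observations to each of steps 1 and 2. When Lemma 1(a) is used, take $\varepsilon=\delta$ and let $f_0$ be the Le Cam–Birgé estimator. The expected approximation term in Lemma 3 is then at most
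$$C\delta^2\,\frac km\log(e+L/k)+\frac C{n^2}\le C\delta\,\frac kn\log(e+L/k).$$

For (i), use Lemma 1(a) with $n_1=m$ and $n_2=n-3m$. Lemma 3 gives
$$4nR_n\le(1+C\delta)\,2k\log(L/k)+C_\delta k .$$

For (ii) and (iii), take $n_1=n-3m$ and $n_2=m$. Each applicable part of Lemma 1 now has $\log M=o(D)$. Lemma 2 gives $n\int p=o(D)$. So $4n$ times the risk is at most $(1+C\delta+o(1))D$, with the following choices.

- If $k\le L^3$, part (a) gives $D=2k+1$ for both classes.
- For nonnegative coefficients, part (c) gives $D=k^*+C\eta L^2$.
- For signed coefficients, part (b) gives $D=k+k^*+C\eta L^2$. Take $\eta$ small when $k\le L^3$, and $\eta=1$ otherwise.

Use the smallest available $D$. Let $n\to\infty$, and then let $\delta$ and the small $\eta$ tend to zero. ∎

The upper bound for $R_n^+$ in Theorem 1 now follows from $R_n^+(k,\infty)\le\min\{R_n(k,\infty),R_n^+(\infty,\infty)\}$.

## II. APPROXIMATION ERROR BOUNDS

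For $1\le\Lambda\le n^5$ and $0<\alpha\le\pi/4$, define
$$Z=\{z:1/4<|z|<2\Lambda,\ |\arg z|<\alpha\},\qquad\Omega=\{\operatorname{Re}s\ge0\}\setminus Z .$$
With $\rho=\min\{1/3,\sin(\alpha/2)\}$,
$$|\lambda\pm s|\ge\rho(\lambda+|s|)\qquad\text{for }s\in\Omega,\ \lambda\in[1/2,\Lambda].\tag{4}$$

The next lemma applies moment matching, a standard tool for mixtures [17], to the zeros of a product. The coefficients of the density play no part in it.

**Lemma 4** *Let $0<\varepsilon\le1$. Among the products with at most $k$ zeros, all in $[1/2,\Lambda]$, there is a subset $\mathcal N$ with*
$$\log|\mathcal N|\le k\log(1+L/k)+C_{\varepsilon,\alpha}\min\{k,\sqrt{kL}\}$$
*such that every such product $\Theta$ has some $A\in\mathcal N$ with $|A/\Theta-1|\le\varepsilon$ on $\Omega$.*

**Proof of Lemma 4** Divide $[1/2,\Lambda]$ into $J\le C_\alpha L$ blocks with left endpoints $\mu_j=\frac12(1+\rho/4)^j$. Write a zero in block $j$ as $\lambda=\mu_j(1+\rho y/4)$, where $0\le y<1$.

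Fix $s\in\Omega$. By (4), $|\lambda\pm s|\ge\rho(\mu_j+|s|)/2$ for all complex $|y|\le2$. So $\psi(y)=\log(\Theta_\lambda(s)/\Theta_{\mu_j}(s))$ is analytic on that disc, with $\psi(0)=0$ and
$$|\psi'(y)|=\frac{\rho\mu_j}4\,\frac{2|s|}{|\lambda^2-s^2|}\le\frac{2w_j}\rho,\qquad w_j=\frac{\mu_j|s|}{(\mu_j+|s|)^2}.$$
Its $r$th Taylor coefficient is therefore at most $4w_j2^{-r}/\rho$. Since the $\mu_j$ are geometric, $\sum_jw_j\le C_\alpha$.

For a small $\zeta>0$, label a product by its block counts $m_j$ and, in each nonempty block, by the integers
$$\Big\lfloor\zeta^{-1}\sum_iy_i^r\Big\rfloor,\qquad1\le r\le\lceil\log_2(m_j/\zeta)\rceil .$$
If $A$ and $\Theta$ have the same label, the Taylor expansions give
$$|\log(A/\Theta)|\le\sum_j8w_j\zeta/\rho\le C_\alpha\zeta.$$
Choose $\zeta=c_\alpha\varepsilon$ and keep one product for each label.

There are $\binom{k+J}k$ vectors of counts, and
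$$\log\binom{k+J}k\le k\log(1+J/k)+J\log(1+k/J).$$
Given the counts, the logarithm of the number of labels is at most
$$C_\zeta\sum_{m_j\ge1}\log^2(2m_j)\le C'_\zeta\sum_j\sqrt{m_j}\le C'_\zeta\min\{k,\sqrt{kJ}\}.$$
The stated bound follows from $J\le C_\alpha L$ and $\log(1+x)\le\min\{x,\sqrt x\}$. ∎

The number $k^*$ enters through products of the kind used in rational approximation by Newman [18] and Ganelius [19].

**Lemma 5** *Fix $\eta\in(0,1]$ and let $n$ be large.*

*(a) There are an angle $\alpha=\alpha(\eta)\le\pi/4$ and a product $W$ of degree at most $k^*+C\eta L^2$ such that*
$$|W(z)|^2\le|z|\,n^{-1-3\eta}\qquad\text{for }|\arg z|\le\alpha,\ \ 1/4\le|z|\le3n^\gamma.$$

*(b) If $\eta<1/10$, there are points $\lambda_1<\dots<\lambda_{k_1}$ in $[n^\eta,n^{\gamma-2\eta}]$, with $k^*-C\eta L^2\le k_1\le L^2$ and logarithms at least $9/L$ apart, having the following property. If $X$ is a subproduct of $\prod_i\Theta_{\lambda_i}$ or of $\prod_{i\ \mathrm{even}}\Theta_{\lambda_i}^2$, then*
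$$|X(z)|^2\ge L^{-C}|z|\,n^{-1+\eta}$$
*on every curve $\Gamma_i=\{\lambda_ie^w:|w|=1/L\}$.*

**Proof of Lemma 5** For $z=e^{u+i\phi}$ with $|\phi|<\pi/2$,
$$-\log|\Theta_{e^y}(z)|=\kappa_\phi(u-y),\qquad\kappa_\phi(x)=\frac12\log\frac{\cosh x+\cos\phi}{\cosh x-\cos\phi}.$$
This kernel is even, decreases in $|x|$, and decays exponentially. It increases to $\kappa_0$ as $|\phi|\downarrow0$, and $\int\kappa_0=\pi^2/2$.

Given a positive function $\nu$ on $[u_-,u_+]$, define nodes $u_i$ by $\int_{u_-}^{u_i}\nu=i$. Their counting function differs from the integral of $\nu$ by at most one. For any $\kappa$ of bounded variation vanishing at infinity, integration by parts gives
$$\Big|\sum_i\kappa(u-u_i)-\int_{u_-}^{u_+}\kappa(u-y)\nu(y)\,dy\Big|\le\operatorname{Var}\kappa .\tag{5}$$
If odd nodes are dropped and even nodes are doubled, the bound becomes $2\operatorname{Var}\kappa$.

For (a), use $\nu(u)=((1+4\eta)L-u)/\pi^2$ on $[-\eta L,(\gamma+\eta)L]$, and let $W$ have zeros $e^{u_i}$. Integrating $\nu$ gives the degree bound. Choose $\alpha$ with $\int\kappa_\alpha\ge\pi^2/2-\eta/2$. The relevant values of $u=\log|z|$ are at distance at least $\eta L-O(1)$ from the endpoints. Since $\nu$ is affine and $\kappa_\alpha$ is even, (5) yields
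$$-\log|W(z)|\ge\nu(u)\int\kappa_\alpha-C_\eta\ge\tfrac12\big((1+3\eta)L-u\big).$$

For (b), use $\nu(u)=((1-\eta)L-u)/\pi^2$ on $[\eta L,(\gamma-2\eta)L]$, and put $\lambda_i=e^{u_i}$. The count follows by integration, and the spacing from $\nu\le L/\pi^2$. On $\Gamma_i$ one has $|\Theta_{\lambda_i}|\ge c/L$, and every other node is at distance at least $1/L$ from $u=\log|z|$. Apply (5) to $\min\{\kappa_0,\kappa_0(1/L)\}$, whose variation is $O(\log L)$. Using $\nu(y)\le\nu(u)+|u-y|$ gives
$$-\log|X(z)|\le\tfrac{\pi^2}2\nu(u)+C\log L ,$$
which is the claim. ∎

**Proof of Lemma 1** By Descartes' rule of signs, any $f\in\mathcal F(k,\infty)$ has at most $k$ monotone pieces. Integration by parts shows that $U=\mathcal Mf$ satisfies
$$|U(i\omega)|\le\frac{(k+1)b}{|i\omega+1/2|}.\tag{6}$$

*Part (a).* Take $\Lambda=n^5$ and $\alpha=\pi/4$. Write $f\in V(\Theta_{1/2}\Theta\Theta')$, where $\Theta'$ collects the zeros $\beta_i+1/2$ exceeding $\Lambda$. Then
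$$|1-\Theta'(i\omega)|\le2\min\{1,k|\omega|/\Lambda\}.$$
By (2) and (6), some $f^\flat\in V(\Theta_{1/2}\Theta)$ satisfies $\|f-f^\flat\|^2\le Ck^3/\Lambda\le C/n^2$.

Choose a product $E$ of degree at most $k+1$, containing $\Theta_{1/2}$, with $f_0\in V(E)$. Use the spaces $V(EA)$ for $A\in\mathcal N$. Since $f^\flat-f_0\in V(E\Theta)$, Lemma 4 and (2) give an $A$ with
$$\operatorname{dist}(f^\flat-f_0,V(EA))\le\varepsilon\|f^\flat-f_0\| .$$
This proves (a).

*Part (b).* Take $\Lambda=n^\gamma+1/2$, and take $\alpha$ and $W$ from Lemma 5(a). Use the spaces $V(\Theta_{1/2}AW)$ for $A\in\mathcal N$, with $\varepsilon=1$.

Given $f\in V(\Theta_{1/2}\Theta)$, choose $A$ with $|A/\Theta|\le2$ on $\Omega$. The poles of $F=AW/\Theta$ in the right half-plane lie in $Z$. Outside $\bar Z$, the sum of the principal parts at those poles is
$$P(s)=\frac1{2\pi i}\oint_{\partial Z}\frac{F(z)}{s-z}\,dz .$$
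The function $\Phi=F-P+P(0)$ is bounded and analytic in the right half-plane. At $s=i\omega$, Lemma 5(a) gives
$$|AW-\Phi\Theta|=|P(s)-P(0)|\le Cn^{-(1+3\eta)/2}\oint_{\partial Z}\frac{|\omega|\,|dz|}{|z|^{1/2}(|\omega|+|z|)} .$$
The last integral is at most $C\min\{|\omega|,\Lambda\}^{1/2}$. By (2) and (6),
$$\operatorname{dist}^2(f,V(\Theta_{1/2}AW))\le Ck^2L\,n^{-1-3\eta}\le1/n .$$

*Part (c).* Apply the same argument to a single power $t^\beta$ with $\beta\le n^\gamma$, taking $A=1$. By (4), $|A/\Theta|\le1/\rho$ on $\partial Z$. So $t^\beta$ is within $n^{-1/2}$ of $V(\Theta_{1/2}W)$. Larger exponents occur only when $\gamma=1$, and then $\|t^\beta\|\le n^{-1/2}$. The coefficients of the powers have total mass at most $b$, which proves (c). ∎

## III. PROOF OF THE LOWER BOUNDS

If $\|f-1\|_\infty\le\xi<1$, clipping an estimate to $[1-\xi,1+\xi]$ decreases its Hellinger integrand pointwise. The clipped function $\hat f^c$ therefore satisfies
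$$H^2(\hat f,f)\ge\frac{\|\hat f^c-f\|^2}{4(1+\xi)}.\tag{7}$$

**Proof of Theorem 2(i), lower bound** Fix $0<\eta<1/2$ and a large integer $Q$. Let $m=\lfloor L/(3k\log Q)\rfloor$. Then $m\to\infty$ and $\log m\sim\log(L/k)$. For $1\le j\le km$, put $\beta_j=Q^j\le n^{1/3}$ and
$$\varphi_j(t)=\frac{(\beta_j+1)\sqrt{2\beta_j+1}}{\beta_j}\Big(t^{\beta_j}-\frac1{\beta_j+1}\Big).$$
These functions have integral zero and norm one, and
$$\langle\varphi_i,\varphi_j\rangle=\frac{\sqrt{(2\beta_i+1)(2\beta_j+1)}}{\beta_i+\beta_j+1}\le3Q^{-|i-j|/2}.$$
Choose $Q$ so that their Gram matrix has smallest eigenvalue at least $1-\eta$.

Divide the indices into $k$ groups of size $m$, and put $\tau^2=2(1-\eta)(\log m)/n$. Independently in each group, set one uniformly chosen coordinate $\theta_j$ equal to $\tau$ and the others equal to zero. The densities $f_\theta=1+\sum_j\theta_j\varphi_j$ satisfy $\|f_\theta-1\|_\infty\le Ck\tau n^{1/6}\to0$, so they belong to $\mathcal F^+(k,B)$.

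Given $\hat f$, let $\hat\theta$ be the coefficients of the projection of $\hat f^c-1$ onto the span of the $\varphi_j$. By (7),
$$4H^2(\hat f,f_\theta)\ge(1-\eta-o(1))\,|\hat\theta-\theta|^2 .$$

Fix a group and the choices in all other groups. Let $P_j$ be the law of the sample when $j$ is chosen in this group, and let $P_0$ be the law with this group's term omitted. Under $P_j$, the variable $\log(dP_j/dP_0)$ has mean $(1-\eta+o(1))\log m$ and variance $O(\log m)$. By Chebyshev's inequality it exceeds $(1-\eta/2)\log m$ with probability $o(1)$, uniformly in all choices.

Let $\mathcal S$ be the set of indices in the group with $|\hat\theta_j|>\eta\tau$. Put $E_j=\{j\in\mathcal S,\ |\mathcal S|\le1+\eta^{-2}\}$. Then
$$\frac1m\sum_jP_j(E_j)\le o(1)+m^{-\eta/2}\sum_jP_0(E_j)\le o(1)+m^{-\eta/2}(1+\eta^{-2})\to0 .$$
When $j$ is chosen and $E_j$ fails, the squared error in the group is at least $(1-\eta)^2\tau^2$. Summing over groups gives
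$$4nR_n^+(k,B)\ge(1-o(1))(1-\eta)^4\,2k\log m .$$
Let $\eta\to0$. ∎

**Proof of Corollary 1** The first statement is Theorem 2(i) with $k=1$. For the second, replace each $\varphi_j$ by its averages over the bins. This changes it uniformly by at most $\|\varphi_j'\|_\infty/N\le Cn^{-1/2}$, so the Gram matrix changes by $o(1)$ in operator norm. The preceding proof applies to these step densities, for which the binned and unbinned losses agree. ∎

The remaining bounds come from cubes that lie almost inside the class.

**Lemma 6** *Let $f_0$ be a density, and let $e_1,\dots,e_D$ be orthonormal functions with integral zero; all may depend on $n$. Put $f_\theta=f_0+\sum_r\theta_re_r$. Suppose that for each fixed $T$, uniformly over $\|\theta\|_\infty\le T/\sqrt n$,*
$$\|f_\theta-1\|_\infty\to0\quad\text{and}\quad\operatorname{dist}(f_\theta,\mathcal F)=o(n^{-1/2}),$$
*where $\mathcal F\subset\mathcal D$. Then the minimax risk over $\mathcal F$ is at least $(1-o(1))D/(4n)$.*

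**Proof of Lemma 6** Clip $\hat f$ and project it onto the cube, obtaining $\hat\theta$. By (7), $|\hat\theta-\theta|^2\le(4+o(1))H^2(\hat f,f_\theta)$.

The van Trees inequality [20] bounds the Bayes squared error of a coordinate below by the reciprocal of the sum of the mean sample information and the prior information. The former is at most $(1+o(1))n$. For independent squared-cosine priors on the sides of the cube, the latter is $\pi^2n/T^2$. Hence some $\theta$ has
$$\mathbb E_{f_\theta}|\hat\theta-\theta|^2\ge\frac{(1-o(1))D}{n(1+\pi^2/T^2)} .$$

Choose $f\in\mathcal F$ with $H(f,f_\theta)=o(n^{-1/2})$. The two laws of the sample differ by $o(1)$ in total variation. Since $|\hat\theta-\theta|^2\le4DT^2/n$, replacing $\mathbb E_{f_\theta}$ by $\mathbb E_f$ changes the expectation by $o(D/n)$. The triangle inequality then replaces $H(\hat f,f_\theta)$ by $H(\hat f,f)$. Let $T\to\infty$. ∎

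**Lemma 7** *Suppose that $\Theta$ has $m$ zeros, all in $[2m,\Lambda]$. Then $\|g\|_\infty\le C\sqrt{m\Lambda}\,\|g\|$ for all $g\in V(\Theta)$. The member of $V(\Theta)$ with transform $(1-\Theta(s))/s$ is bounded by $C\log(4m\Lambda)$.*

**Proof of Lemma 7** Let $\Gamma$ be the boundary of $\{\operatorname{Re}z\ge1/2,\ |z|\le4m\Lambda\}$. On $\Gamma$ each factor of $\Theta$ has modulus at least $1-1/(2m)$, so $|\Theta|\ge1/2$. Since $|t^{z-1/2}|\le1$ there, the residue theorem gives
$$\|g\|_\infty\le\frac1{2\pi}\oint_\Gamma|\mathcal Mg(-z)|\,|dz| .$$
For the first claim, use (3) on the arc. On the vertical segment, apply the Cauchy–Schwarz inequality to the function $\mathcal Mg(-z)\Theta(z)\in\mathcal H$. For the second claim, the integrand is $|1-1/\Theta(z)|/|z|\le3/|z|$. ∎

**Proof of Theorem 2(ii) and (iii), lower bounds** Assume first only that $k\to\infty$, $k\le L^3$ and $B\ge n^{1/3}$. Fix $\eta<1/10$, take the points and curves of Lemma 5(b), and put $v=L^{-3}$.

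*Step 1: the cubes.* Define products $X$ and $\Theta$, and a function $U_0=\mathcal Mu_0$, as follows.

- *Nonnegative case.* Let $X=\Theta$ have $r=\min\{k,\lfloor k_1/2\rfloor\}$ of the even-indexed points as its zeros. Put $U_0=v\sum_i(s+\lambda_i)^{-1}$, summed over these points.
- *Signed case.* Let $X$ have $r=\min\{k,k_1\}$ of the points as its zeros. Form $\Theta$ by adding $k-r$ distinct zeros in $[n^\eta/4,n^\eta/2]$. Put $U_0=v(1-\Theta)/s$.

In both cases $u_0\in V(\Theta)$ and $\|u_0\|_\infty\to0$; the signed case uses Lemma 7. Put $f_0=1+u_0-\int u_0$.

Choose $D=\deg(\Theta X)-1$ orthonormal functions with integral zero in $V(\Theta X)$. Thus $D=2r-1$ in the first case and $D=k+r-1$ in the second. Write a point of the cube as $f_0+g$, and put $G=\mathcal Mg$. Then $\|G\|\le T\sqrt{2k/n}$, and Lemma 7 gives $\|g\|_\infty\to0$.

It remains to approximate $f_0+g$ within $o(n^{-1/2})$ using only $k$ powers. The double poles of $G$ will be removed by perturbing a denominator, as in the pole relocation step of vector fitting [21].

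*Step 2: a small multiplier.* There is a real rational function $\Delta$, bounded at infinity, whose only possible poles are simple ones at the negatives of the zeros of $X$, such that
$$G+U_0\Delta\in\mathcal MV(\Theta),\qquad|\Delta|\le n^{-\eta/4}\ \text{ on the $r$ curves }-\Gamma_i .\tag{8}$$

In the nonnegative case, (3) and Lemma 5(b), applied to $X^2$, give
$$|zG(-z)|\le L^Cn^{(1-\eta)/2}\|G\|\le n^{-\eta/3},\qquad z\in\Gamma_i .\tag{9}$$
By Cauchy's formula, the coefficient $d_i$ of $(s+\lambda_i)^{-2}$ in $G$ satisfies $|d_i|\le C\lambda_in^{-\eta/3}$. Set
$$\Delta(s)=\frac sv\sum_i\frac{d_i}{\lambda_i(s+\lambda_i)} .$$
The double poles of $U_0\Delta$ cancel those of $G$. The size bound in (8) follows because $|s/(s+\lambda_i)|\le CL$ on all the curves.

In the signed case, use the orthogonal decomposition
$$G=F_1+\Theta F_2,\qquad F_1\in\mathcal MV(\Theta),\quad F_2\in\mathcal MV(X).$$
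Set $\Delta=sF_2/v$. Then $G+U_0\Delta=F_1+F_2$. Since $\|F_2\|\le\|G\|$, inequality (9) holds for $F_2$, by (3) and Lemma 5(b) applied to $X$. This proves (8).

By the maximum principle, the bound on $|\Delta|$ holds everywhere outside the curves. In particular it holds on the imaginary axis.

*Step 3: moving the poles.* Define
$$U=U_0+\frac G{1+\Delta}=\frac{U_0+(G+U_0\Delta)}{1+\Delta}.$$
By (8), the last numerator belongs to $\mathcal MV(\Theta)$, so its poles are simple. By Rouché's theorem, $(s+\lambda_i)(1+\Delta)$ has exactly one zero inside $-\Gamma_i$. This zero is real by symmetry. Hence $U$ has at most one pole inside each curve, and that pole is simple and real. Outside the curves its only possible poles are the fixed simple ones of the signed case.

Since $U$ vanishes at infinity, $U=\mathcal Mu$ for a sum $u$ of at most $k$ powers with exponents in $(0,B]$. In the nonnegative case, (9) shows that the residue inside each curve is $v+O(n^{-\eta/3})$, which is positive. Finally,
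$$\|u-u_0-g\|=\Big\|\frac{\Delta G}{1+\Delta}\Big\|\le2n^{-\eta/4}\|G\|=o(n^{-1/2}).$$

Lemma 7, applied to the old and new zeros together, gives $\|u-u_0\|_\infty\to0$. Thus $1+u-\int u$ belongs to the required class and is within $o(n^{-1/2})$ of $f_0+g$. Apply Lemma 6 and let $\eta\to0$ to obtain
$$4nR_n^+\ge(1-o(1))\min\{2k,k^*\},\qquad4nR_n\ge(1-o(1))\big(k+\min\{k,k^*\}\big).\tag{10}$$

*Step 4: the case $k>L^3$.* The bound for $R_n^+$ follows by monotonicity in $k$. For $R_n$, apply Lemma 6 with $f_0=1$ and the orthonormal Legendre polynomials of degrees $1,\dots,k$. The one of degree $r$ has supremum norm $\sqrt{2r+1}$, so the hypotheses hold when $k=o(n^{1/3})$. This gives $4nR_n\ge(1-o(1))k$, which suffices because $k^*=o(k)$. ∎

**Proof of Theorem 1, lower bounds** For $k\le L^3$, every sequence $k_n$ has a subsequence along which either $k=o(L)$ or $k\ge cL$. Theorem 2(i) covers the first case and (10) covers the second. The resulting constants do not depend on the subsequence, so both bounds hold uniformly in this range. Monotonicity extends the bound for $R_n^+$ to larger $k$.

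For $R_n$ with $L^3<k\le n$, put $m=\lfloor ck\rfloor$ with $c$ small. For $\omega\in\{0,1\}^m$, let $g_\omega(t)=\omega_j\sin(2\pi mt)$ on the $j$th interval of length $1/m$. These functions are $2\pi m$-Lipschitz. By Jackson's theorem there are polynomials $p_\omega$ of degree at most $k$ and integral zero with
$$\|p_\omega-g_\omega\|_\infty\le Cm/k\le1/16.$$

The Varshamov–Gilbert bound supplies $2^{m/8}$ words at mutual Hamming distance at least $m/8$. For these, $\|p_\omega-p_{\omega'}\|\ge1/8$. For small $c'$, the densities $1+c'\sqrt{m/n}\,p_\omega$ belong to $\mathcal F(k,\infty)$. Their sample laws have Kullback–Leibler divergence at most $2c'^2m$ from the uniform law. Fano's inequality [22, Chapter 2] gives $R_n(k,\infty)\ge c''k/n$. ∎
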